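# Zero Regret and Hidden Convexity for Continuous-Time Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Markov decision processes (RMDPs) lose most of their structure when the uncertainty set is not rectangular. Good policies may need memory, strong duality can fail, and the robust cost can have spurious valleys. We show that these obstacles largely disappear under ordinary differential equation dynamics, provided that the control can vary the velocity in two independent directions and the initial state has a density. For every compact uncertainty set, deterministic memoryless policies have the same robust value as randomised history-dependent policies. Any two such policies are joined by a continuous path along which the cost is almost affine under all models at once, so every strict sublevel set of the robust cost is path-connected. For analytic dynamics, including tanh neural ODEs, one smooth memoryless policy is $\varepsilon$-optimal for all models simultaneously. The minimax regret and the duality gap are then zero. The proofs construct a feedback that writes an estimate of the unknown dynamics into the fine digits of the state and preserves information there. Examples show that zero regret can fail if the condition on the control, the density or the analyticity is removed.

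## 1 Introduction

An RMDP asks for a policy with the lowest worst-case cost over a set of models. The classical theory assumes rectangularity, meaning that nature selects the dynamics independently at each state (Iyengar, 2005; Nilim and El Ghaoui, 2005; Wiesemann et al., 2013). An unknown physical constant or network weight affects all states together and violates this assumption.

Veeravalli, Bossens and Nitanda (2026) introduced continuous-time RMDPs (CT-RMDPs) with uncertainty of this kind. The agent selects a feedback $u=\mu(t,x)$, and nature selects a fixed parameter $\xi$ of the differential equation. They analyse two policy gradient methods, and each rests on an unresolved structural question. Their double-loop analysis bounds the robust cost of the last policy minus the optimal cost in the last model. This difference is at least the duality gap, so the hypotheses of that analysis can hold only if the gap is zero. Their mean-field method solves a game over distributions of policies, whose value could be lower than the robust value. More fundamentally, a feedback $\mu(t,x)$ observes neither $\xi$ nor the past, and it is unclear how much this restriction costs.

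Discrete-time theory suggests a negative answer to each question. We show that the answers are positive in continuous time. For systems with two control directions and an initial density, the contributions are as follows.

- **Emulation of memory.** A memoryless feedback can reproduce any continuous history-dependent policy, uniformly over all models (Theorem 1).
- **Hidden convexity.** Between any two policies there is a continuous path along which the robust cost satisfies the convexity inequality up to $\varepsilon$ (Theorem 2). The path can be realised in the output weights of a wide network (Corollary 1).
- **The value of a CT-RMDP.** Deterministic memoryless policies, their mixtures and history-dependent policies have the same value (Theorem 3). In particular, the unregularised mean-field relaxation is exact.
- **Zero regret.** For analytic dynamics, a single memoryless policy comes within $\varepsilon$ of an agent that is told $\xi$, for every $\xi$ (Theorem 4). Hence
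$$\inf_\mu\max_\xi J(\mu,\xi)=\max_\xi\inf_\mu J(\mu,\xi).$$

The uncertainty set may be non-convex and infinite-dimensional. The uncertainty may be much stronger than the control, may act on unactuated coordinates, and may change the directions in which the control acts.

## 2 Related work

### 2.1 Non-rectangular robust reinforcement learning

In discrete time, memory can strictly improve the robust value (Wiesemann et al., 2013), and attaining that value can require infinite memory (Suilen and Pérez, 2026). Strong duality can fail (Grand-Clément et al., 2024). Two models already suffice for a suboptimal strict local minimum (Kitamura et al., 2026). Work on domain randomisation likewise turns to history-dependent policies (Chen et al., 2022; Fujinami et al., 2026).

The closest positive result is due to Li and Zhou (2026). For discrete time and randomised history-dependent policies, they identify the robust value with the Bayes value under a worst-case prior. The minimax step of Theorem 3 is an argument of the same type. What is new here is that neither memory nor randomisation is needed, and that for analytic dynamics the worst-case prior can be a single model.

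Connected level sets are known for non-robust MDPs (Zeng et al., 2023), and hidden convexity is known for several linear control problems (Zheng et al., 2024). Removing randomisation by splitting an atomless distribution goes back to Dvoretzky et al. (1951). Feinberg and Piunovskiy (2002) did this for MDPs with one transition law. The usual reduction to Markov policies conditions on the current state and therefore gives a different policy for each model. We need one policy for all models.

### 2.2 Identification and feedback in continuous time

Analytic systems admit universal inputs, which distinguish all models that can be distinguished at all (Sussmann, 1979; Sontag and Wang, 2008). Lemma 6 is a version of this known fact. Using such an input requires a record of the observations, which a memoryless policy does not have.

Signalling through the state appears in Witsenhausen (1968). Fox and Tishby (2015) remove memory from a policy by adding a storage variable to the environment. We add no variable, and the coordinates that serve as storage follow unknown dynamics. Our construction also uses chattering (Warga, 1972) and the equivalent control of a sliding mode (Utkin, 1977).

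## 3 Preliminaries

### 3.1 General notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $\operatorname{vol}$ for Lebesgue measure and $\mathbb P[\Xi]$ for the probability measures on $\Xi$. Periodic means invariant under integer translations. The function $\operatorname{cut}(y)=\min\{1,(2-y)_+\}$ equals $1$ for $y\le1$ and $0$ for $y\ge2$.

### 3.2 Continuous-time RMDP formalism

The state $x_t\in\mathbb R^d$ and the action $u_t\in\mathcal U$ satisfy
$$\dot x_t=f_\xi(t,x_t,u_t),\qquad x_0\sim d_0,\qquad \xi\in\Xi .$$
The cost of a policy or open-loop control $\pi$, its expectation and its robust cost are
$$c(\pi,x_0,\xi)=\int_0^T r(t,x_t,u_t)\,dt+R(x_T),\qquad J(\pi,\xi)=\mathbf E\,c(\pi,x_0,\xi),\qquad \Phi(\pi)=\sup_\xi J(\pi,\xi).$$
We use three policy classes.

- $\Pi_M$ contains the Lipschitz maps $\mu:[0,T]\times\mathbb R^d\to\mathcal U$. Its topology is given by the supremum norm plus the Lipschitz seminorm. A *mixture* draws one of finitely many such policies at time $0$.
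- $\Pi_H$ contains the randomised history-dependent policies. Such a policy has a finite grid $0=t_0<\dots<t_n=T$ and plays $\pi_i(\zeta,x_{t_0},\dots,x_{t_i})$ on $[t_i,t_{i+1})$. Here $\pi_i$ is Borel and $\zeta$ is an independent random seed.
- $\Pi_C\subset\Pi_H$ contains the policies with no seed and continuous $\pi_i$.

For $\pi\in\Pi_M\cup\Pi_C$, let $\pi[x]_t$ be the action that $\pi$ prescribes at time $t$ along a given path $x$. Let $V(x_0,\xi)$ be the infimum of the cost over measurable controls. Then $J^*(\xi)=\mathbf E\,V(x_0,\xi)$ is the optimal cost when the model is known.

### 3.3 General assumptions

The first two assumptions hold throughout.

**Assumption 1 (Regularity).** The set $\Xi$ is a compact metric space, $\mathcal U\subset\mathbb R^m$ is compact and convex with non-empty interior, and $d_0$ has compact support $K_0$. The functions $f,r,R$ are continuous in all arguments, and $f$ is locally Lipschitz in $(x,u)$, uniformly in $(\xi,t)$. All controlled trajectories from $K_0$ exist on $[0,T]$ and stay in a closed ball $K$.

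**Assumption 2 (Two control directions).** For every $(\xi,t,x)\in\Xi\times[0,T]\times K$, the set $f_\xi(t,x,\mathcal U)$ is not contained in an affine line.

The third assumption is needed only for zero regret.

**Assumption 3 (Analyticity).** Each $f_\xi$ is real analytic near $[0,T]\times K\times\mathcal U$. Its partial derivatives of all orders in $(t,x,u)$ are jointly continuous in $(\xi,t,x,u)$.

**Remark 1 (Neural ODEs).** Let $f_\xi=\bar f(t,x)+Bu+g_\xi(t,x,u)$, where $\bar f$ is analytic, $\operatorname{rank}B\ge2$, and $g_\xi$ is a tanh network with weights $\xi$ in a compact set. Both neural ODE benchmarks of Veeravalli et al. (2026) have this form. Assumption 3 clearly holds. If Assumption 2 failed, then $N(Bu+g_\xi)$ would be constant in $u\in\mathcal U$ for some projection $N$ with one-dimensional kernel. By analyticity it would be constant on $\mathbb R^m$. Since $g_\xi$ is bounded, this gives $NB=0$, a contradiction.

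Composing $f,r,R$ with the projection onto $K$ changes no controlled trajectory from $K_0$. Except in the proof of Lemma 6, we therefore take these functions to be bounded and uniformly continuous, with $f$ globally Lipschitz in $(x,u)$ and Assumption 2 valid on all of $\mathbb R^d$. The results of Section 4 then apply with any starting time and any compactly supported initial law.

### 3.4 Relaxed feedback

A relaxed control is a measurable family $q_t\in\mathbb P[\mathcal U]$. Its velocity and running cost are the averages of $f_\xi$ and $r$ under $q_t$. Put $D(q,u)=\int|u'-u|\,q(du')$. The next two lemmata are standard and are proved in Appendix A.

**Lemma 1 (Stability).** *Let $\pi\in\Pi_M\cup\Pi_C$. Then $c(\pi,\cdot,\cdot)$ is continuous. For every $\varepsilon>0$ there is $\gamma>0$ such that, for all $(x_0,\xi)\in K_0\times\Xi$, a relaxed control whose trajectory satisfies $\int_0^T D(q_t,\pi[x]_t)\,dt\le\gamma$ has cost within $\varepsilon$ of $c(\pi,x_0,\xi)$. For $\pi\in\Pi_M$, the number $\gamma$ depends on $\pi$ only through a bound on its Lipschitz constant.*

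Fix an accuracy $\beta>0$. Choose a $\beta/2$-net $u_1,\dots,u_k$ of $\mathcal U$ such that the *velocity table*
$$F_\xi(t,x)=\big[f_\xi(t,x,u_1),\dots,f_\xi(t,x,u_k)\big]\in\mathbb R^{d\times k}$$
never has all its columns on one affine line. Finitely many actions suffice by compactness, since non-collinearity is an open condition. Let $\mathcal F$ be the compact set of all tables and let $M=\sqrt k\sup|f|$. Let $K'$ be a closed ball containing the $MT$-neighbourhood of $K_0$.

Identify the simplex $\Delta\subset\mathbb R^k$ with the distributions on the net, and let $\bar p$ be its centre. Fix $\kappa\in(0,1/k]$ with $k\kappa\operatorname{diam}\mathcal U\le\beta$. Normalise the weights $(\beta-|u-u_j|)_+$ and mix them with $\bar p$, giving $\bar p$ weight $k\kappa$. This defines a Lipschitz map $p:\mathcal U\to\Delta$ with
$$p_j(u)\ge\kappa,\qquad D(p(u),u)\le2\beta. \tag{1}$$

A *relaxed feedback* is a map $q(t,x)\in\Delta$ that is Lipschitz in $(t,x)$ on each of finitely many time intervals. Its trajectories solve $\dot x=F_\xi(t,x)q(t,x)$ and are $M$-Lipschitz.

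**Lemma 2 (Chattering).** *Consider a family of relaxed feedbacks on $[0,T]$ with common breakpoints and a common Lipschitz constant. Fix $\varepsilon>0$ and $\mu_0,\mu_1\in\Pi_M$. There is a map $q\mapsto\mu^q$ into the smooth elements of $\Pi_M$, continuous for the supremum norm on $q$, such that*

*(a) $|c(\mu^q,x_0,\xi)-c(q,x_0,\xi)|\le\varepsilon$ for all $(x_0,\xi)\in K_0\times\Xi$;*

*(b) $\int_0^T|\mu^q-\mu_i|\,dt\le\int_0^T D(q,\mu_i)\,dt+\varepsilon$ along every $M$-Lipschitz path, for $i=0,1$.*

## 4 Emulating memory in a CT-RMDP

The feedback alternates between two phases. In a short reading phase, it deforms the flow so that the velocity table can be estimated from the current state alone. In a holding phase, it steers trajectories with different histories into different thin tubes while applying almost the desired action.

We treat two cases together. Events are sets of pairs $(x_0,\xi)$.

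- **Case A.** The law $d_0$ has a density, and $\mathbf P^*(E)=\sup_\xi(d_0\otimes\delta_\xi)(E)$.
- **Case B.** The law $d_0$ is arbitrary, a prior $\rho\in\mathbb P[\Xi]$ is fixed, and $\mathbf P^*=d_0\otimes\rho$.

In both cases $\mathbf P^*$ is subadditive.

In Case A we repeatedly use the following *volume principle*. Let $Y_\xi$ be flow maps of vector fields with a common Lipschitz constant in $x$. Their inverses are uniformly Lipschitz, so
$$\sup_\xi d_0\big(Y_\xi^{-1}(E_\xi)\big)\to0\quad\text{as}\quad\sup_\xi\operatorname{vol}(E_\xi)\to0. \tag{2}$$
The rate depends on the feedback built so far. This causes no circularity, because we build the feedback forwards in time and choose each tolerance after the earlier part is fixed.

### 4.1 Reading the dynamics

We first freeze the velocity table.

**Lemma 3 (Identification from the final state).** *For all $\eta,\varepsilon>0$ there are $S>0$, a spatially periodic relaxed feedback $q^\circ$ on $[0,S]$, and a continuous periodic map $E:\mathbb R^d\to\mathbb R^{d\times k}$ with the following property. If $F\in\mathcal F\cup\{0\}$, $y_0$ is uniform on $[0,1]^d$, and $\dot y=Fq^\circ(s,y)$, then*
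$$\mathbf P\big(\|E(y_S)-F\|>\eta\big)\le\varepsilon .$$

**Proof.** A *test* consists of a periodic relaxed feedback on some time interval, piecewise constant in time and smooth in space, together with a smooth periodic function $\varphi$ with $|\varphi|\le1$. Its mean is the expectation of $\varphi$ at the final state when the initial state is uniform. The mean is continuous in $F$.

*Step 1: Tests separate tables.* Let $\omega\in\mathbb R^k$ have zero sum and $|\omega|_\infty\le1/k$, and let $n\in\mathbb Z^d\setminus\{0\}$. Apply $\bar p+\omega\sin(2\pi n\cdot y)$ for time $s$, followed by $\bar p$ for time $s'$. Put $G_F(s,s')=\mathbf E\,e^{2\pi\mathrm i\,n\cdot y_{s+s'}}$. Its real and imaginary parts are test means, and direct computation gives
$$G_F(0,0)=0,\qquad \partial_sG_F(0,0)=-\pi\,n\cdot F\omega,\qquad G_F(s,s')=e^{2\pi\mathrm i s'\,n\cdot F\bar p}\,G_F(s,0).$$

Suppose that $F\in\mathcal F$ and $F'\in\mathcal F\cup\{0\}$ have equal means in all tests. The second identity gives $F\omega=F'\omega$ for all zero-sum $\omega$. Choose $\omega$ with $F\omega\ne0$. If $n\cdot F\omega\neq0$, then $G_F(s,0)\ne0$ for small $s>0$, and the third identity gives $n\cdot F\bar p=n\cdot F'\bar p$. Such vectors $n$ span $\mathbb R^d$. Hence $F=F'$.

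*Step 2: A continuous estimator.* By compactness there are $l$ tests, with mean vector $g(F)\in\mathbb R^l$, and $\gamma>0$ such that
$$|g(F)-g(F')|_\infty\le3\gamma\ \Longrightarrow\ \|F-F'\|\le\eta .$$
Choose finitely many $F^j$ whose mean vectors form a $\gamma/2$-net of $g(\mathcal F\cup\{0\})$, and set
$$w_j(v)=\big(2\gamma-|v-g(F^j)|_\infty\big)_+,\qquad \Gamma(v)=\frac{\sum_jw_j(v)F^j}{\max\{\gamma/2,\sum_jw_j(v)\}} .$$
If $|v-g(F)|_\infty\le\gamma$, then $\Gamma(v)$ is a convex combination of matrices within $\eta$ of $F$.

*Step 3: Repeating the tests at finer scales.* Run each test $N$ times, one run after another. In run $j$, shrink space and time by an integer factor $n_j$. Let $\varphi_j$ and $g_j$ be the function and mean of that test, let $Y_j$ be the state after the run, and put
$$Z_j=\varphi_j(n_jY_j)-g_j(F).$$
Then $Z_j=h_F(n_jY_{j-1})$, where $h_F$ is periodic, has mean zero, is bounded by $2$ and does not depend on $n_j$.

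The earlier runs act as diffeomorphisms of the torus. For $i<j$, the variable $Z_i$ is therefore a function of $Y_{j-1}$. Let $\psi_F$ be this function multiplied by the density of $Y_{j-1}$ on the torus. It is jointly continuous in $(F,y)$ and does not depend on $n_j$. Since $h_F(n_j\,\cdot)$ has mean zero on each grid cube of side $1/n_j$,
$$\mathbf E\,Z_iZ_j=\int_{[0,1]^d}\psi_F(y)\,h_F(n_jy)\,dy\longrightarrow0\qquad(n_j\to\infty),$$
uniformly in $F$. The displacement during run $j$ is $O(1/n_j)$. We can thus choose $n_1,n_2,\dots$ in turn so that, for all $i<j$ and all $F$,
$$|\mathbf E\,Z_iZ_j|\le1/N,\qquad |\varphi_i(n_iY_j)-\varphi_i(n_iY_{j-1})|\le2^{-j-1}\gamma. \tag{3}$$

*Step 4: Decoding.* The average of $Z_j$ over the $N$ runs of one test has second moment at most $5/N$. By Chebyshev's inequality, all $l$ averages lie in $[-\gamma/2,\gamma/2]$ except with probability $20l/(N\gamma^2)$.

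Let $v(y)\in\mathbb R^l$ list the corresponding averages of $\varphi_j(n_jy)$. Outside the exceptional event, the second bound in (3) gives $|v(y_S)-g(F)|_\infty\le\gamma$. Take $N\ge20l/(\varepsilon\gamma^2)$ and $E=\Gamma\circ v$. ∎

Rescaling transfers this result to the true dynamics.

**Lemma 4 (Reading).** *Let $q$ be a relaxed feedback on $[0,t]$, let $0<h<T-t$, and let $\eta,\varepsilon>0$. Then $q$ extends to $[0,t']$ for some $t'\in(t,t+h]$, and there is a continuous $\hat F:\mathbb R^d\to\mathbb R^{d\times k}$ with*
$$\mathbf P^*\big(\|\hat F(x_{t'})-F_\xi(t,x_t)\|>\eta\big)\le\varepsilon,\qquad \operatorname{vol}\{x\in K':\|\hat F(x)\|>\eta\}\le\varepsilon .$$

**Proof.** Apply Lemma 3 with accuracy $\eta/2$ and failure probability $\varepsilon'$. Let $N_F$ be the periodic set of initial points at which it fails for $F$. For a scale $\delta\le1$ and a shift $z\in[0,1]^d$, put $t'=t+\delta S$ and
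$$q(s,x)=q^\circ\big((s-t)/\delta,\;x/\delta+z\big)\quad(t<s\le t'),\qquad \hat F(x)=E(x/\delta+z).$$

Let $x'$ be the corner of the cube of the grid $\delta\mathbb Z^d$ that contains $x_t$, and let $F=F_\xi(t,x')$. The path $y_s=x_{t+\delta s}/\delta+z$ solves $\dot y=(F+o(1))q^\circ(s,y)$ as $\delta\to0$, uniformly in $(x_t,\xi,z)$. By Grönwall's inequality and uniform continuity of $E$, for small $\delta$ the estimate can fail only if $x_t/\delta+z\in N_F$.

In Case A take $z=0$. For each $\xi$, the failing values of $x_t$ fill at most a fraction $\varepsilon'$ of each grid cube. Their volume in $K'$ is $O(\varepsilon')$, independently of $\delta$, and (2) applies.

In Case B, the failure probability averaged over a uniform $z$ is at most $\varepsilon'$. Some $z$ achieves this bound.

Finally, $F=0$ gives $y_S=y_0$ in Lemma 3. Thus $\|\hat F\|>\eta$ on at most a fraction $\varepsilon'$ of each grid cube. Choosing $\varepsilon'$ first and $\delta$ second proves both claims. ∎

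### 4.2 Holding a label

The next lemma carries a label across a time interval of fixed length, using only a small change of the action. This is where the second control direction is needed. It allows tubes of codimension two, which a typical path with another label never meets.

**Lemma 5 (Holding).** *There is $\eta>0$, depending only on $\kappa$ and $\mathcal F$, with the following property. Let $q$ be a relaxed feedback on $[0,t']$, let $t'<t''\le T$, and let $\varepsilon>0$. For $\alpha=1,\dots,N$, let $Q_\alpha$ be disjoint compact sets, let $F_\alpha\in\mathcal F$, and let $p_\alpha\in\Delta$ have entries at least $\kappa$.*

*Then $q$ extends to $[0,t'']$, and there are continuous $\chi_\alpha:\mathbb R^d\to[0,1]$, such that the following holds outside an event with $\mathbf P^*\le\varepsilon$. If $x_{t'}\in Q_\alpha$ and*
$$\|F_\xi(t,x)-F_\alpha\|\le\eta\quad\text{whenever } t\in[t',t''],\ |x-x_{t'}|\le M(t-t'), \tag{4}$$
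*then $|q(t,x_t)-p_\alpha|_1\le\kappa$ on $(t',t'']$, and $\chi_{\alpha'}(x_{t''})=\mathbf 1\{\alpha'=\alpha\}$ for all $\alpha'$.*

**Proof.** Measure time from $t'$ and put $\tau=t''-t'$.

*Step 1: Two steerable coordinates.* Each $F\in\mathcal F$ has rank at least two on the zero-sum vectors. Hence there are a projection $P$ onto two coordinates and a $k\times2$ matrix $B$ with zero column sums such that $PFB=I_2$. For $F'$ near $F$ we may use $P$ and $B(PF'B)^{-1}$. By compactness, the matrices $B$ can be chosen uniformly bounded.

Choose $a>0$ such that $|Bw|_1\le\kappa$ for all these $B$ and all $|w|_\infty\le a$. Set $\eta=a/2$.

Let $P_\alpha,B_\alpha$ correspond to $F_\alpha$, and put $v_\alpha=P_\alpha F_\alpha p_\alpha$. For parameters $\delta_\alpha>0$, $\theta_\alpha\in(0,1/8)$ and $z_\alpha\in[0,1]^2$, define
$$e_\alpha(t,x)=\frac{P_\alpha x-tv_\alpha}{\delta_\alpha}+z_\alpha,\qquad \ell_\alpha=\operatorname{dist}_\infty(e_\alpha,\mathbb Z^2),\qquad q_\alpha=p_\alpha-aB_\alpha\psi_\alpha(e_\alpha).$$
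Here $\psi_\alpha:\mathbb R\to[-1,1]$ acts coordinatewise. It is odd, periodic, Lipschitz and equal to $1$ on $[\theta_\alpha,\frac12-\theta_\alpha]$. By the choice of $a$, we have $q_\alpha\in\Delta$ and $|q_\alpha-p_\alpha|_1\le\kappa$.

Let $F^\alpha_\xi(t,x)$ be the projection of $F_\xi(t,x)$ onto the ball of radius $\eta$ around $F_\alpha$. It is Lipschitz in $x$, uniformly continuous and bounded by $M$. Let $x^\alpha$ solve $\dot x=F^\alpha_\xi q_\alpha$, starting from the true state at the beginning of the interval.

*Step 2: Trapping.* Drop the index $\alpha$ from $P,B,p,v,e,\psi,\delta,\theta$. Along $x^\alpha$,
$$\delta\dot e=-a\psi(e)+P(F^\alpha_\xi-F_\alpha)q_\alpha .$$
Each coordinate of the last term has modulus at most $a/2$. This has two consequences.

(i) A coordinate of $e$ cannot cross $\frac14+\mathbb Z$ upwards or $-\frac14+\mathbb Z$ downwards. Hence $|e(t)-e(s)|_\infty\le1$ for all $s,t$.

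(ii) If both coordinates start at distance at least $\theta$ from $\frac12+\mathbb Z$, then $\ell_\alpha(t,x^\alpha_t)\le\theta$ for all $t\ge\delta/a$.

*Step 3: The limiting path.* The matrix $G=PF^\alpha_\xi B$ is within $\eta/a=\frac12$ of $I_2$ in operator norm. Solving $\delta\dot e=PF^\alpha_\xi p-v-aG\psi(e)$ for $\psi(e)$ gives
$$\dot x^\alpha=W(t,x^\alpha)+H(t,x^\alpha)\,\delta\dot e,\qquad H=F^\alpha_\xi BG^{-1},\quad W=F^\alpha_\xi p-H(PF^\alpha_\xi p-v).$$
The fields $W$ and $H$ are bounded, uniformly continuous and Lipschitz in $x$. They do not depend on $(\delta,\theta,z)$. Let $\bar x^\alpha$ solve $\dot x=W(t,x)$ from the same starting point.

The function $t\mapsto H(t,x^\alpha_t)$ has a modulus of continuity $\varpi$ independent of these parameters, and $|\delta\dot e|_\infty\le3a/2$. Freeze $H$ on intervals of length $\sqrt\delta$ and use (i). This yields
$$\sup_{t\le\tau}\Big|\int_0^tH\,\delta\dot e\,ds\Big|=O\big(\varpi(\sqrt\delta)+\sqrt\delta\big).$$
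By Grönwall's inequality,
$$\sup_t|x^\alpha_t-\bar x^\alpha_t|\to0\quad\text{as }\delta_\alpha\to0, \tag{5}$$
uniformly in $\xi$, $\theta_\alpha$, $z_\alpha$ and the starting point.

*Step 4: Thin tubes are rarely met.* Fix $\delta_\alpha$. Let $y_t$ follow a vector field that is bounded and Lipschitz in $x$, uniformly in $\xi$, and that does not depend on $(\theta_\alpha,z_\alpha)$. Say that $y$ *approaches* $\alpha$ if $\ell_\alpha(t,y_t)\le3\theta_\alpha$ for some $t\le\tau$.

In that case $\ell_\alpha(t,y_t)\le C\theta_\alpha$ at one of the $O(1/\theta_\alpha)$ multiples of $\theta_\alpha$ in $[0,\tau]$. The constants may depend on $\delta_\alpha$ and the field, but not on $\theta_\alpha$, $z_\alpha$ or $\xi$.

At each such time, the starting points in $K'$ that satisfy this inequality have volume $O(\theta_\alpha^2)$. Hence the starting points whose paths approach $\alpha$ have volume $O(\theta_\alpha)$. Likewise, for a fixed path, the shifts $z_\alpha$ for which it approaches $\alpha$ have measure $O(\theta_\alpha)$. The same two $O(\theta_\alpha)$ bounds hold for failure of the starting condition in (ii).

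*Step 5: Choosing the parameters.* Proceed in the order $\alpha=1,\dots,N$. Take Lipschitz functions $\lambda^0_\alpha:\mathbb R^d\to[0,1]$ with disjoint supports, equal to $1$ near $Q_\alpha$. Choose $t_*\in(0,\tau)$ so that $\lambda_\alpha^0=1$ within distance $Mt_*$ of $Q_\alpha$, for every $\alpha$.

First use (5) to choose $\delta_\alpha\le at_*$ such that
$$\sup_t|x_t^\alpha-\bar x_t^\alpha|\le\theta_{\alpha'}\delta_{\alpha'}\qquad\text{for all }\alpha'<\alpha, \tag{6}$$
whatever $\theta_\alpha$ and $z_\alpha$ will be. Then choose $\theta_\alpha$ and $z_\alpha$ so that the union of the following events has $\mathbf P^*\le\varepsilon/N$:

- the starting condition in (ii) fails for $\alpha$;
- $x^{\alpha'}$ approaches $\alpha$ for some $\alpha'<\alpha$;
- $\bar x^{\alpha'}$ approaches $\alpha$ for some $\alpha'>\alpha$.

All paths in this list are already fixed, so Step 4 applies. In Case A, take $z_\alpha=0$ and use (2). In Case B, average over $z_\alpha$ and select a good value.

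Outside these events, for every pair $\alpha'\neq\alpha$,
$$\ell_{\alpha'}(t,x^\alpha_t)>2\theta_{\alpha'}\qquad\text{for all }t\le\tau. \tag{7}$$
For $\alpha<\alpha'$ this is immediate. For $\alpha>\alpha'$ it follows from the bound for $\bar x^\alpha$ together with (6).

*Step 6: Gluing.* Let $\lambda_\alpha=\lambda^0_\alpha$ for $t<t_*$, and let $\lambda_\alpha=\operatorname{cut}(\ell_\alpha/\theta_\alpha)$ for $t\ge t_*$. Define
$$q=\frac{\sum_\alpha\lambda_\alpha q_\alpha+(1-\sum_\alpha\lambda_\alpha)_+\,\bar p}{\max\{1,\sum_\alpha\lambda_\alpha\}},\qquad \chi_\alpha=\lambda_\alpha(\tau,\cdot).$$

Suppose that the starting point lies in $Q_\alpha$ and no event of Step 5 occurs. By the choice of $t_*$, (ii) and (7), along $x^\alpha$ we have $\lambda_\alpha=1$ and $\lambda_{\alpha'}=0$ for $\alpha'\ne\alpha$. Thus $q=q_\alpha$ along $x^\alpha$. Under (4), also $F^\alpha_\xi=F_\xi$ along $x^\alpha$. By uniqueness of solutions, $x^\alpha$ is the true trajectory, and both conclusions follow. ∎

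### 4.3 The emulation theorem

We now use the label to store a quantised copy of the history.

**Theorem 1 (Emulation of memory).** *Let $\pi\in\Pi_C$ and $\beta,\varepsilon>0$. In both Case A and Case B, there are a relaxed feedback $q$ on $[0,T]$ and a finite union $I$ of intervals, of total length at most $\beta$, such that outside an event with $\mathbf P^*\le\varepsilon$, the trajectory of $q$ satisfies*
$$D\big(q(t,x_t),\pi[x]_t\big)\le4\beta\qquad\text{for all }t\in[0,T)\setminus I .$$

**Proof.** Take $\eta$ from Lemma 5. Refine the grid $t_0<\dots<t_n$ of $\pi$ so that
$$\|F_\xi(t,x)-F_\xi(t_i,x')\|\le\eta/2\quad\text{for }t\in[t_i,t_{i+1}],\ |x-x'|\le M(t_{i+1}-t_i). \tag{8}$$
Measure the distance between histories by the largest distance between their entries. Choose $\gamma>0$ such that moving a history with entries in $K'$ by at most $\gamma$ changes the action of $\pi$ by at most $\beta$.

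We inductively construct $q$ on $[0,t_i]$ and a continuous decoder $m_i:\mathbb R^d\to(\mathbb R^d)^{i+1}$. Outside an event with $\mathbf P^*\le i\varepsilon/n$, they will satisfy the claim of the theorem before time $t_i$, and
$$\big|m_i(x_{t_i})-(x_{t_0},\dots,x_{t_i})\big|\le i\gamma/n. \tag{9}$$
Start with $m_0(x)=x$. Each of the next three steps is allowed failure probability $\varepsilon/(3n)$.

*Step 1: Read.* Apply Lemma 4 at time $t_i$ with accuracy $\eta/8$. Choose $h<\min\{t_{i+1}-t_i,\beta/n\}$ so small that $m_i$ changes by at most $\gamma/(2n)$ over distance $Mh$ in $K'$. This gives $t'$ and $\hat F$. Add $[t_i,t']$ to $I$.

*Step 2: Quantise.* Cover $K'$ by finitely many grid cubes on which $m_i$ varies by at most $\gamma/(2n)$ and $\hat F$ varies by at most $\eta/8$. Shrink them slightly to disjoint compact cubes $Q_\alpha$, so that $x_{t'}$ misses their union with the allowed probability. In Case A this is possible by (2). In Case B, first translate the grid so that its faces have probability zero.

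Let $y_\alpha$ be the centre of $Q_\alpha$. Put $h_\alpha=m_i(y_\alpha)$ and $p_\alpha=p(\pi_i(h_\alpha))$. Let $F_\alpha$ be a point of $\mathcal F$ nearest to $\hat F(y_\alpha)$.

*Step 3: Hold.* Apply Lemma 5 on $[t',t_{i+1}]$ and define
$$m_{i+1}(x)=\Big(\sum_\alpha\chi_\alpha(x)h_\alpha,\ x\Big).$$

Suppose that no failure has occurred and $x_{t'}\in Q_\alpha$. Then $\hat F(y_\alpha)$ is within $\eta/4$ of $F_\xi(t_i,x_{t_i})$, so $F_\alpha$ is within $\eta/2$ of it. Together with (8), this proves (4).

The label $h_\alpha$ is within $(i+1)\gamma/n$ of the true history. Since $m_{i+1}(x_{t_{i+1}})=(h_\alpha,x_{t_{i+1}})$, inequality (9) holds for $i+1$. Finally, for $t\in(t',t_{i+1})$, (1) gives
$$D(q,\pi[x]_t)\le D(p_\alpha,\pi_i(h_\alpha))+|\pi_i(h_\alpha)-\pi[x]_t|+\kappa\operatorname{diam}\mathcal U\le4\beta .$$
This completes the induction. ∎

## 5 Landscape and regret analysis

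### 5.1 Hidden convexity

To move from one policy to another, we first write one bit into the state. A fixed continuation then follows the policy named by that bit. Changing the bit for one small part of the initial mass at a time interpolates the costs.

**Theorem 2 (Hidden convexity).** *Let $d_0$ have a density. For all $\mu_0,\mu_1\in\Pi_M$ and $\varepsilon>0$, there is a continuous path $(\mu_s)_{s\in[0,1]}$ in $\Pi_M$ from $\mu_0$ to $\mu_1$ such that*
$$\big|J(\mu_s,\xi)-(1-s)J(\mu_0,\xi)-sJ(\mu_1,\xi)\big|\le\varepsilon\qquad\text{for all }s\text{ and }\xi .$$
*In particular, $\Phi(\mu_s)\le(1-s)\Phi(\mu_0)+s\Phi(\mu_1)+\varepsilon$, and every set $\{\mu\in\Pi_M:\Phi(\mu)<C\}$ is path-connected.*

**Proof.** It suffices to obtain an error $O(\varepsilon)$ with a constant depending only on a bound for the cost. Let $\gamma$ be given by Lemma 1 for both $\mu_0$ and $\mu_1$. Choose $\beta$ with $(10T+2\operatorname{diam}\mathcal U+1)\beta\le\gamma$.

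*Step 1: Splitting the initial mass.* Fix $N\ge1/\varepsilon$. Partition $K_0$ into finitely many cells on which $c(\mu_i,\cdot,\xi)$ varies by at most $\varepsilon$, for $i=0,1$ and all $\xi$. Split each cell into $N$ parts of equal probability. Inside the union of the $j$th parts, choose a compact set $A_j$ of probability at least $(1-\varepsilon)/N$. Then, uniformly in $\xi$,
$$\mathbf E\big[\mathbf 1_{A_j}(x_0)\,c(\mu_i,x_0,\xi)\big]=\frac{J(\mu_i,\xi)+O(\varepsilon)}N. \tag{10}$$
Take Lipschitz functions $\lambda_j:\mathbb R^d\to[0,1]$ with disjoint supports, equal to $1$ near $A_j$.

*Step 2: Writing a bit.* Put $\eta_0=\frac14\min_{\mathcal F}\|F\|>0$. Apply Lemma 4 at time $0$ with accuracy $\eta_0$. Take $h\le\beta$ so small that all trajectories from $A_j$ stay in $\{\lambda_j=1\}$ until time $h$. This gives a feedback $q^{\mathrm{read}}$ on $[0,t']$ and an estimator $\hat F$.

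Let $\chi:\mathbb R^d\to[0,1]$ be continuous, equal to $0$ where $\|\hat F\|\le\eta_0$ and equal to $1$ where $\|\hat F\|\ge3\eta_0$. On $[0,t']$ define
$$\sigma_j(s)=\min\{1,(Ns-j+1)_+\},\qquad q^s=\bar p+\sum_j\sigma_j(s)\lambda_j\,(q^{\mathrm{read}}-\bar p).$$

If $\sigma_j(s)=1$, a trajectory from $A_j$ follows $q^{\mathrm{read}}$. It ends with $\chi=1$ unless the estimate fails.

If $\sigma_j(s)=0$, the trajectory follows $\bar p$. It ends with $\chi=0$ unless it lands in the set of small volume in Lemma 4. The Lipschitz bounds for the flow of $\bar p$ do not depend on that lemma, so (2) applies.

Choose the tolerance in Lemma 4 small enough. Then, for each $(s,\xi)$ and outside an event of probability $\varepsilon$, we have $\chi(x_{t'})=\sigma_j(s)$ whenever $x_0\in A_j$ and $\sigma_j(s)\in\{0,1\}$.

*Step 3: A common continuation.* On $[t',T]$, let $\pi$ sample and hold the action
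$$(1-\chi(x_{t'}))\,\mu_0(t,x_t)+\chi(x_{t'})\,\mu_1(t,x_t).$$
Choose its grid so that $\mu_0$ and $\mu_1$ vary by at most $\beta$ per step along $M$-Lipschitz paths. Apply Case A of Theorem 1 to $\pi$, starting at time $t'$ from the uniform law on $K'$. Extend every $q^s$ by the resulting feedback.

For each $\xi$, the failing values of $x_{t'}$ have volume as small as we wish. The feedbacks $q^s$ on $[0,t']$ have a common Lipschitz constant. By (2), we can therefore make the failure probability at most $\varepsilon$ for all $(s,\xi)$.

Let $I'=[0,t']\cup I$, which has length at most $2\beta$. Call a trajectory of $q^s$ *good* if it starts in some $A_j$ with $i=\sigma_j(s)\in\{0,1\}$ and neither failure occurs. A good trajectory satisfies
$$D\big(q^s(t,x_t),\mu_i(t,x_t)\big)\le5\beta\qquad(t\notin I'). \tag{11}$$
By Lemma 1 its cost is within $\varepsilon$ of $c(\mu_i,x_0,\xi)$. Exactly $\lfloor Ns\rfloor$ of the $\sigma_j(s)$ equal $1$, and at most one is fractional. Thus (10) gives
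$$J(q^s,\xi)=(1-s)J(\mu_0,\xi)+sJ(\mu_1,\xi)+O(\varepsilon).$$

*Step 4: Connecting the endpoints.* For $i=0,1$, let $\tilde q^i=q^i$ on $I'$. Off $I'$ put
$$\tilde q^i=\lambda q^i+(1-\lambda)p(\mu_i),\qquad\lambda=\operatorname{cut}\big(D(q^i,\mu_i)/(5\beta)\big).$$
Then $D(\tilde q^i,\mu_i)\le10\beta$ at every state when $t\notin I'$. By (11), $\tilde q^i=q^i$ along the good trajectories of $q^i$. All feedbacks on the segment from $q^i$ to $\tilde q^i$ share these trajectories, so they have cost $J(\mu_i,\xi)+O(\varepsilon)$.

Apply Lemma 2, with tolerance $\min\{\varepsilon,\beta\}$, to these two segments and the path $q^s$. This gives a continuous path in $\Pi_M$ from $\mu^{\tilde q^0}$ to $\mu^{\tilde q^1}$ with the same costs up to $\varepsilon$.

If $\mu$ lies on the segment from $\mu^{\tilde q^i}$ to $\mu_i$, then Lemma 2(b) gives $\int|\mu-\mu_i|\,dt\le\gamma$ along its trajectories. By Lemma 1, its cost is within $\varepsilon$ of that of $\mu_i$.

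Concatenate all these pieces, and traverse the pieces at each end within a parameter interval of length $\varepsilon$. This proves the first claim. Taking the maximum over $\xi$ proves the inequality for $\Phi$, and connectedness follows by taking $\varepsilon$ small. ∎

### 5.2 The value of a CT-RMDP

The next theorem allows a continuous benchmark $b$. The choice $b=0$ gives the robust value, and $b=J^*$ gives the minimax regret.

**Theorem 3 (Memory and randomisation have no value).** *For every $d_0$ and every continuous $b:\Xi\to\mathbb R$,*
$$\inf_{\pi\in\Pi_H}\sup_\xi\,[J(\pi,\xi)-b(\xi)]=\inf_{\nu}\max_\xi\,[J(\nu,\xi)-b(\xi)]=\max_{\rho\in\mathbb P[\Xi]}\inf_{\mu\in\Pi_M}\int[J(\mu,\xi)-b(\xi)]\,\rho(d\xi),$$
*where $\nu$ ranges over mixtures. If $d_0$ has a density, this common value also equals*
$$\inf_{\mu\in\Pi_M}\max_\xi\,[J(\mu,\xi)-b(\xi)].$$

**Proof.** *Step 1: A fixed prior.* We show that $\inf\int J\,d\rho$ is the same over $\Pi_H$, $\Pi_C$ and $\Pi_M$.

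Given $\pi\in\Pi_H$, fix a seed whose average cost is at most that of $\pi$. Consider the law of $(x_{t_0},\dots,x_{t_i})$ under this deterministic policy and $d_0\otimes\rho$. Lusin's theorem, Tietze's theorem and projection onto $\mathcal U$ give a continuous $\pi_i'$ that agrees with $\pi_i$ outside a set of probability $\varepsilon/n$ under this law. By induction on $i$, the two policies have the same trajectory and actions with probability at least $1-\varepsilon$. Costs are bounded, so the infima over $\Pi_H$ and $\Pi_C$ agree.

By Lemma 1, sampling and holding $\mu\in\Pi_M$ on a fine grid approximates its cost uniformly by that of a policy in $\Pi_C$. Conversely, Case B of Theorem 1 and Lemmata 1 and 2 approximate the $\rho$-average cost of any policy in $\Pi_C$ by that of a policy in $\Pi_M$.

*Step 2: Minimax.* Let $\mathcal J=\{J(\mu,\cdot)-b:\mu\in\Pi_M\}\subset C(\Xi)$. We use the minimax theorem of Sion (1958): infimum and supremum commute for a separately continuous bilinear function on a product of convex sets, one of which is compact. Applied to $\operatorname{conv}\mathcal J\times\mathbb P[\Xi]$, it gives the second equality. The maximum over $\rho$ is attained by upper semicontinuity.

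By Step 1, the first quantity in the theorem is at least the third. It is at most the second, because a mixture of sample-and-hold policies belongs to $\Pi_H$.

*Step 3: Removing the mixture.* If $d_0$ has a density, Theorem 2 shows that the closure of $\mathcal J$ in $C(\Xi)$ is convex. It therefore contains $\operatorname{conv}\mathcal J$. ∎

### 5.3 Zero regret for analytic dynamics

An agent with memory can identify an analytic model in an arbitrarily short time. The following consequence of the universal input principle is proved in Appendix A.3.

**Lemma 6 (Universal probing).** *Under Assumption 3, for every $\varepsilon>0$ there is $\pi\in\Pi_H$ with $c(\pi,x_0,\xi)\le V(x_0,\xi)+\varepsilon$ on $K_0\times\Xi$.*

Theorem 3 removes the need for memory.

**Theorem 4 (Zero regret and strong duality).** *Let Assumptions 1–3 hold and let $d_0$ have a density. For every $\varepsilon>0$ there is a smooth $\mu\in\Pi_M$ such that*
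$$J(\mu,\xi)\le J^*(\xi)+\varepsilon\qquad\text{for all }\xi\in\Xi. \tag{12}$$
*Consequently,*
$$\inf_{\mu\in\Pi_M}\max_{\xi}J(\mu,\xi)=\max_{\xi}\inf_{\mu\in\Pi_M}J(\mu,\xi)=\max_\xi J^*(\xi).$$
*For arbitrary $d_0$, inequality (12) holds for a mixture of smooth policies.*

**Proof.** Open-loop costs are equicontinuous in $(x_0,\xi)$, so $J^*$ is continuous. Apply Theorem 3 with $b=J^*$. By Lemma 6 and the inequality $J\ge J^*$, the common value is zero. This gives (12) for a Lipschitz policy or mixture. Mollifying the policies makes them smooth and, by Lemma 1, changes their costs arbitrarily little.

Inequality (12) shows that $\inf_\mu J(\mu,\xi)=J^*(\xi)$ and $\inf_\mu\Phi(\mu)\le\max J^*$. The reverse inequality follows from $J\ge J^*$. ∎

Thus the robust value is the largest of the non-robust optimal values. A policy can approach it while giving up at most $\varepsilon$ in every other model.

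### 5.4 Neural network policies

A *network policy* is $\operatorname{proj}_{\mathcal U}\circ g$, where $g(t,x)$ has one hidden layer with biases and a fixed Lipschitz, non-polynomial activation. Such functions $g$ approximate every continuous function uniformly on compact sets (Leshno et al., 1993).

**Corollary 1 (Wide networks).** *The equalities of Theorems 3 and 4, and the bound (12), remain valid over network policies of unrestricted width.*

*Suppose also that $d_0$ has a density. For any network policy $\mu_0$ and any $\varepsilon>0$, one can append finitely many hidden units with zero output weights so that the following holds. There is a piecewise linear path in the output weights along which $\Phi\le\Phi(\mu_0)+\varepsilon$, and at whose end $\Phi\le\inf_{\Pi_H}\Phi+\varepsilon$.*

**Proof.** The first claim follows from uniform approximation on $[0,T]\times K$ and Lemma 1.

For the second, take a nearly optimal $\mu_1$ from Theorem 3 and the path $\mu_s$ from Theorem 2. Its Lipschitz constants are bounded. Choose a fine partition $0=s_0<\dots<s_l=1$ and networks $g^{j}$ approximating $\mu_{s_j}$. After projection, convex combinations of $g^j$ and $g^{j+1}$ are uniformly close to $\mu_{s_j}$, so Lemma 1 controls their costs.

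Write $\mu_0=\operatorname{proj}_{\mathcal U}\circ g$. Every convex combination of $g$ and $\mu_0$ projects to $\mu_0$. Hence the segment from $g$ to $g^0$ also stays close to $\mu_0$ after projection. Placing all these hidden layers side by side turns each segment into a change of output weights. ∎

## 6 Examples

The following examples, all with $T=1$, show the role of the three main hypotheses of Theorem 4.

**Example 1 (One control direction is not enough).** Let $\dot x=u+\xi$ on $\mathbb R$, with $|u|\le1$, $\xi=\pm\frac12$ and $d_0$ uniform on $[-1,1]$. Let $r=-ux$ and $R=x^2/2$. Substituting $u=\dot x-\xi$ gives
$$c=\tfrac12x_0^2+\xi\int_0^1x_t\,dt .$$
The optimal control is $u=-\operatorname{sign}\xi$, so $J^*(\pm\frac12)=\frac16-\frac18$.

Under any $\mu\in\Pi_M$, the comparison theorem orders the two trajectories as $x^+_t\ge x^-_t$. Thus $J(\mu,\frac12)+J(\mu,-\frac12)\ge\frac13$. The duality gap is at least $\frac18$, even for mixtures.

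Now append a coordinate $\dot y=u'$ with $|u'|\le1$, an independent uniform initial value and no cost. By Theorem 4, the gap becomes zero.

**Example 2 (A fixed initial state can require mixtures).** Let $\dot x=(u_1,u_2,\xi)$ with $x_0=0$, $u\in[-1,1]^2$ and $\xi\in[-1,1]$. Let $r=0$ and $R=-(x^{(1)}-x^{(3)})^2$. Then $J^*(\xi)=-(1+|\xi|)^2\le-1$.

For $\mu\in\Pi_M$, the continuous map $\xi\mapsto x^{(1)}_1$ sends $[-1,1]$ into itself and has a fixed point. Hence $\Phi(\mu)=0$ for every $\mu$, whereas mixtures have value $-1$ by Theorem 4.

**Example 3 (Smoothness is not enough).** Let $\dot x=u+(\xi w(t),0)$ on $\mathbb R^2$, with $u\in[-1,1]^2$ and $\xi=\pm1$. Here $w$ is smooth, vanishes on $[0,\frac12]$ and has integral $1$. Let $r=0$ and $R=(x^{(1)})^2$, and let $d_0$ be uniform on the disc of radius $\frac14$ around the origin. The control $u_1=-\xi$ shows that $J^*\le\frac1{16}$.

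Under any policy, the two models have the same state at time $\frac12$. Their final first coordinates therefore differ by at least $1$, which gives $\Phi\ge\frac14$. Theorems 2 and 3 still apply.

## 7 Limitations

The results are qualitative. The construction uses a rapidly decreasing sequence of scales, and we give no useful bound on the Lipschitz constant, network width or sampling rate that it requires. Theorem 2 excludes barriers of positive height in policy space. It does not exclude stationary points or show that gradient descent follows the constructed path. The dynamics are deterministic and the state is observed exactly. Non-degenerate noise would erase the stored information, and learning under noise has a positive cost even with memory (see Carruth et al., 2025). Example 1 also leaves open which single-input systems in higher dimensions have zero regret.

## 8 AI use statement

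This paper, including its proofs, was produced by an AI system. The proofs have not been independently refereed or formally verified.

## 9 Conclusion

For ODE dynamics with two control directions and an initial density, the state itself provides all the memory and randomness that a robust agent needs. Memoryless policy optimisation therefore has the full history-dependent value, its mean-field relaxation is exact, and its strict sublevel sets are connected, without any rectangularity assumption. For analytic models, robustness is compatible with near-optimality in every model at once. The main remaining question is how quickly the regret decreases with the size and gain of the policy.

## A Supporting lemmata

### A.1 Proof of Lemma 1

Let $x^\pi$ be the trajectory of $\pi$. Since $f$ is Lipschitz in $u$, the trajectory of the relaxed control solves $\dot x=f_\xi(t,x,\pi[x]_t)$ up to an error of $L^1$ norm $O(\gamma)$.

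For $\pi\in\Pi_M$, Grönwall's inequality gives $\sup_t|x_t-x_t^\pi|=O(\gamma)$. The constant depends on $\pi$ only through its Lipschitz constant. For $\pi\in\Pi_C$, apply Grönwall's inequality on successive grid intervals and use uniform continuity of $\pi_i$ on bounded sets. This gives $\sup_t|x_t-x^\pi_t|\to0$ uniformly as $\gamma\to0$.

In both cases $\int D(q_t,\pi[x^\pi]_t)\,dt\to0$. The costs converge uniformly because $r$ and $R$ are bounded and uniformly continuous. The same argument with $(x_0,\xi)$ perturbed proves continuity of $c(\pi,\cdot,\cdot)$. ∎

### A.2 Proof of Lemma 2

Extend $q$ constantly in time outside $[0,T]$ and mollify it in $(t,x)$ at radius $\lambda$. The result $q^\lambda$ takes values in $\Delta$ and has the same Lipschitz bound in $x$. Moreover, $\int\sup_x|q-q^\lambda|\,dt=O(\lambda)$. Fix $\lambda$ so small that this replacement changes the quantities in (a) and (b) by at most $\varepsilon/2$.

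Let $S_j=q^\lambda_1+\dots+q^\lambda_j$, with $S_0=0$. Let $\vartheta_N\ge0$ be smooth and periodic, with integral $1$ over a period and support within $1/N$ of $\mathbb Z$. Define
$$\mu^q(t,x)=\sum_{j=1}^ku_j\int_{S_{j-1}(t,x)}^{S_j(t,x)}\vartheta_N(Nt-\sigma)\,d\sigma .$$
This is a smooth convex combination of the $u_j$ with bounded derivatives. For fixed $\lambda$ and $N$, it depends continuously on $q$ in the required sense.

Along an $M$-Lipschitz path, each $S_j$ varies by $O(1/N)$ during a period of length $1/N$. Apart from a fraction $O(1/N)$, the period therefore splits into intervals on which $\mu^q=u_j$, of relative lengths $q^\lambda_j+O(1/N)$. For every bounded uniformly continuous $\varphi$, it follows that
$$\sup_t\Big|\int_0^t\Big(\varphi(s,x_s,\mu^q)-\sum_jq^\lambda_j\,\varphi(s,x_s,u_j)\Big)ds\Big|\longrightarrow0\qquad(N\to\infty).$$
The convergence is uniform in the path and in $q$. It depends on $\varphi$ only through its bound and modulus of continuity.

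Taking $\varphi=f_\xi$ and applying Grönwall's inequality to the field $F_\xi q^\lambda$ shows that the trajectories converge uniformly. Taking $\varphi=r$ then proves (a). Taking $\varphi(t,x,u)=|u-\mu_i(t,x)|$ proves (b). ∎

### A.3 Proof of Lemma 6

Write $\omega=(x_0,\xi)$ and define
$$\Lambda(\omega,\omega')=\sup_u|c(u,\omega)-c(u,\omega')|,$$
where $u$ ranges over measurable controls. By Grönwall's inequality, $\Lambda$ is continuous, and costs are uniformly continuous in $u$ for the $L^1$ norm. The set
$$Z=\{(x_0,\xi,\xi')\in K_0\times\Xi^2:\Lambda((x_0,\xi),(x_0,\xi'))\ge\varepsilon\}$$
is compact.

*Step 1: A separating jet.* Under a smooth control, the $(l+1)$th derivative of the trajectory is a jointly continuous function
$$X^l_\xi\big(t,x_t,u_t,\dot u_t,\dots,u_t^{(l)}\big).$$
For each point of $Z$, there are $l$ and a jet $\mathbf j=(j_0,\dots,j_l)$ with $j_0\in\operatorname{int}\mathcal U$ such that
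$$X^l_\xi(0,x_0,\mathbf j)\ne X^l_{\xi'}(0,x_0,\mathbf j). \tag{13}$$
Otherwise, every polynomial control with values in $\operatorname{int}\mathcal U$ would produce two analytic trajectories with the same Taylor series at $0$. These trajectories would coincide on $[0,T]$. Such controls are dense among all controls in $L^1$, so $\Lambda$ would vanish at this point of $Z$, a contradiction.

*Step 2: One probe for all pairs.* Inequality (13) is an open condition. By compactness there are finitely many jets and $\tau>0$ with the following property. For each point of $Z$, one of these jets satisfies (13) with $(0,x_0)$ replaced by any $(t,x)\in[0,\tau]\times K$ with $|x-x_0|\le\tau\sup|f|$. Here the supremum is taken over $x\in K$. Decrease $\tau$ so that changing a control on $[0,\tau]$ changes its cost by at most $\varepsilon$.

Using a partition of unity, take a smooth control $u^\circ:[0,\tau]\to\mathcal U$ that realises each jet at some interior time. For each point of $Z$, the two trajectories under $u^\circ$ differ somewhere on $[0,\tau]$. Indeed, if they coincided, so would their derivatives at the time of the relevant jet.

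By compactness, the uniform distance between these trajectories is bounded below on $Z$. They therefore remain distinct when $u^\circ$ is replaced by a close piecewise constant control and the states are sampled on a fine grid.

*Step 3: Acting on the observation.* Let $O(\omega)$ be the vector of sampled states, including $x_0$. It is continuous, and $O(\omega)=O(\omega')$ implies $\Lambda(\omega,\omega')<\varepsilon$. By compactness there is $\gamma>0$ such that
$$|O(\omega)-O(\omega')|\le\gamma\ \Longrightarrow\ \Lambda(\omega,\omega')<\varepsilon .$$

Choose $\omega_1,\dots,\omega_n$ whose observations form a $\gamma$-net of all observations. For each $j$, choose a piecewise constant control $u^j$ with $c(u^j,\omega_j)\le V(\omega_j)+\varepsilon$.

The policy $\pi$ applies the probe, selects the first $j$ for which $O(\omega_j)$ is nearest to the observation, and follows $u^j$ on $[\tau,T]$. Then
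$$c(\pi,\omega)\le c(u^j,\omega)+\varepsilon\le c(u^j,\omega_j)+2\varepsilon\le V(\omega_j)+3\varepsilon\le V(\omega)+4\varepsilon .$$
Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎
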